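# Sharp Horizon and Communication Bounds for Sensitivity-Based Distributed Model Predictive Control under Large Terminal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensitivity-based algorithm for distributed model predictive control (DMPC) is known to converge if the horizon $T$ is short enough. This paper determines how short $T$ must be as the weight $\theta$ of the terminal cost grows. The setting consists of control-affine networks with convex input constraints, quadratic input costs and a separable, strongly convex terminal cost. The existing contraction estimate certifies horizons of order at most $\theta^{-1}$. This order is shown to be sharp in general. It improves to $\theta^{-1/2}$ for constant input matrices and to $\theta^{-1/3}$ for linear dynamics. Both improvements are sharp, the latter including its constant. Changing the algorithm does not remove the obstruction. On large rings of identical linear agents and for small $T$, every neighbor-to-neighbor algorithm needs at least of the order of $\sqrt{\theta T^3}$ rounds to approximate the central input if $T^{-3}\le\theta\le T^{-5}$. With a terminal equality constraint, the bound is of order $1/T$, so that it grows as the horizon is shortened. For linear-quadratic networks of controllable agents with this constraint, a rank condition decides whether the convergence factor of the sensitivity-based algorithm tends to infinity as $T\to0$.

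## 1 Introduction

In cooperative DMPC, a network of agents solves a central optimal control problem (OCP) in every sampling step by exchanging messages between neighbors. Sensitivity-based methods do so by adding a linear model of the neighbors' costs to each local objective. They were developed for linear-quadratic problems by Scheu and Marquardt [1]. Pierer von Esch, Völz and Graichen [2] treat nonlinear continuous-time networks. They prove linear convergence below some maximum horizon and base their stability theorems on this result. Short horizons also underlie the convergence guarantees for optimal control in later works on discretized and asynchronous variants [3,4]. The overview [5] summarizes these results, along with damped and transformed updates that enforce local convergence for static programs.

A short horizon restricts the domain of attraction. The established remedy in central MPC is to multiply the terminal cost by a large weight, as analyzed by Limon et al. [6], or to impose a terminal constraint. However, the contraction estimate in [2, Appendix B] contains the product of the horizon and the Lipschitz constant of the terminal gradient. For a weight $\theta$, it therefore certifies only $T=O(1/\theta)$. This leaves open whether the loss is due to the proof, to the algorithm or to the distributed problem itself.

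The last possibility concerns the spatial locality of optimal control. Exponential decay of optimal responses is known for spatially invariant systems [7], graph-structured programs [8] and networked regulators [9], with rates that depend on the problem data. Lower bounds based on the finite speed of information are known for distributed convex optimization [10] and dynamic programming [11]. To the author's knowledge, the sharp joint dependence on horizon and terminal weight has not been determined.

This paper finds the largest admissible horizon for three nested system classes by means of matching estimates and examples. For linear networks, a single number $s$, proportional to $\sqrt{\theta T^3}$, governs the short-horizon limit. The worst-case convergence factor of the sensitivity-based algorithm is $s$, and the best factor per round of any distributed algorithm is $s/(1+\sqrt{1+s^2})$. The proofs use several classical tools. State and adjoint errors are paired as in the monotonicity method for forward-backward equations [12]. Spatial decay is obtained with the exponential weights of Combes and Thomas [13], and terminal constraints are treated with the small-time scaling of Gramians [14]. The expression for the optimal factor is familiar from shifted skew-symmetric linear systems [15].

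Section 2 introduces the OCP and the algorithm. Admissible horizons are derived in Section 3. Section 4 shows their sharpness and treats arbitrary algorithms as well as terminal constraints. Section 5 concludes the paper, and the longer proofs of lemmas are given in the appendices.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_{L_p}$ refers to the interval $[0,T]$. Variables without an agent index are stacked over all agents. The letter $K$ denotes constants that may change from line to line but do not depend on $\theta$, $T$, the initial state or the iteration.

## 2 Problem statement and distributed solution

### 2.1 Central optimal control problem with weighted terminal cost

The agents are the vertices of a connected graph with neighborhoods $\mathcal N_i$ and distance $\operatorname{dist}$. Their dynamics are
$$\dot x_i=f_{ii}(x_i)+B_i(x_i)u_i+\sum_{j\in\mathcal N_i}f_{ij}(x_i,x_j),\qquad u_i\in\mathbb U_i .$$
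To separate local from neighboring states, let $B=\operatorname{diag}(B_i)$ and
$$F(x,\hat x)=\Big[f_{ii}(x_i)+\sum_{j\in\mathcal N_i}f_{ij}(x_i,\hat x_j)\Big]_i,\qquad L(x,\hat x)=\sum_i\Big(l_{ii}(x_i)+\sum_{j\in\mathcal N_i}l_{ij}(x_i,\hat x_j)\Big).$$
With $V(x)=\sum_iV_i(x_i)$ and a weight $\theta\ge1$, the central OCP reads
$$\min_{u(\tau)\in\mathbb U}\ \theta V(x(T))+\int_0^TL(x,x)+\tfrac12\|u\|^2\,\mathrm d\tau\quad\text{s.t.}\quad\dot x=F(x,x)+B(x)u,\quad x(0)=x_0 .\tag{1}$$

**Assumption 1.** All functions are twice continuously differentiable. The sets $\mathbb U_i$ are compact and convex neighborhoods of the origin. The initial state lies in a closed ball $\mathbb X_0$ about the origin. On a strictly larger concentric closed ball $\mathbb X$, it holds that $mI\preceq\nabla^2V\preceq I$ with $m>0$.

Assumption 1 is in force throughout. Other quadratic input weights and other upper bounds on $\nabla^2V$ are covered by rescaling $u_i$ and $\theta$. If $V$ satisfies the control Lyapunov function (CLF) inequality of [2] for a nonnegative integral cost, then so does $\theta V$.

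The coupling strength and the input gain, both supposed to be positive, define the central quantity $s$:
$$\gamma=\max_{\mathbb X\times\mathbb X}\|\partial_{\hat x}F\|,\qquad b=\max_{\mathbb X}\|B\|,\qquad s=\gamma b\sqrt{\theta T^3/12}.\tag{2}$$
Three classes are distinguished, each with its own small parameter $\varepsilon$.

| Class | Dynamics | $\varepsilon$ |
|---|---|---|
| I | $F$ linear, $B$ constant | $T$ |
| II | $B$ constant | $\sqrt{\theta T^2}$ |
| III | general | $\sqrt{\theta T}$ |

### 2.2 Sensitivity-based algorithm

In iteration $q$ of [2, Algorithm 1], each agent freezes its neighbors at $x^{q-1}$, adds their cost sensitivities to its objective and solves the resulting local OCP. It then transmits its state and adjoint trajectories. The stacked local optimality conditions are
$$\begin{aligned}\dot x^q&=F(x^q,x^{q-1})+B(x^q)u^q,&x^q(0)&=x_0,\\-\dot\lambda^q&=A_q^{\mathrm T}\lambda^q+C_q^{\mathrm T}\lambda^{q-1}+\partial_xL(x^q,x^{q-1})+\partial_{\hat x}L(x^{q-1},x^{q-1}),&\lambda^q(T)&=\theta\nabla V(x^q(T)),\\u^q&=\Pi_{\mathbb U}\big(-B(x^q)^{\mathrm T}\lambda^q\big).\end{aligned}\tag{3}$$
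Here, $\Pi_{\mathbb U}$ is the Euclidean projection, $A_q$ is the Jacobian of $F(x,x^{q-1})+B(x)u^q$ at $x=x^q$, and $C_q=\partial_{\hat x}F(x^{q-1},x^{q-1})$. For short horizons, the central and local minimizers exist by Filippov's theorem. Every central solution $(x^*,\lambda^*,u^*)$ is a fixed point of (3).

Let $\Delta x^q=x^q-x^*$, and define $\Delta\lambda^q$ and $\Delta u^q$ likewise. The pair $(T,\theta)$ is called *convergent* if there are $M<\infty$ and $p<1$ such that
$$\|(\Delta x^q,\Delta\lambda^q)\|_{L_\infty}\le Mp^q\,\|(\Delta x^0,\Delta\lambda^0)\|_{L_\infty}\tag{4}$$
holds for all $q$, all $x_0\in\mathbb X_0$ and all continuous initializations with $x^0(\tau)\in\mathbb X$. The object of study is
$$T_{\max}(\theta)=\sup\{\bar T:\ (T,\theta)\text{ is convergent for all }T<\bar T\}.$$

## 3 Convergence analysis under large terminal weights

### 3.1 Preliminaries

Errors are measured by
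$$e_q^2=d_q^2+h_q^2,\qquad d_q=\frac{\|\Delta\dot x^q\|_{L_2}}{b},\qquad h_q=\frac{\|\Delta\lambda^q(T)\|+2\|\Delta\dot\lambda^q\|_{L_1}}{\sqrt\theta}.\tag{5}$$
For $q\ge1$, this gives $\|\Delta x^q\|_{L_\infty}\le b\sqrt T\,e_q$ and $\|\Delta\lambda^q\|_{L_\infty}\le\sqrt\theta\,e_q$. The constant 12 in (2) originates from the next inequality.

**Lemma 1.** *For $\xi,\eta\in H^1(0,T)$ and a constant matrix $C$,*
$$\Big|\int_0^T\eta^{\mathrm T}C\xi\,\mathrm d\tau\Big|\le\|C\|\big(\|\eta(T)\|+2\|\dot\eta\|_{L_1}\big)\Big(\sqrt{\tfrac{T^3}{12}}\,\|\dot\xi\|_{L_2}+\tfrac T2\|\xi(0)\|+\tfrac T2\|\xi(T)\|\Big).$$

*Proof.* Split $\eta$ into $\eta(T)$ and $\eta-\eta(T)$. For the first part, apply the Cauchy–Schwarz inequality to
$$\int_0^T\xi\,\mathrm d\tau=\tfrac T2\big(\xi(0)+\xi(T)\big)+\int_0^T\big(\tfrac T2-\tau\big)\dot\xi\,\mathrm d\tau .$$
For the second part, use $\|\eta-\eta(T)\|_{L_\infty}\le\|\dot\eta\|_{L_1}$ and $\|\xi\|_{L_1}\le T\|\xi(0)\|+\sqrt{T^3/3}\,\|\dot\xi\|_{L_2}$. ∎

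**Lemma 2.** *For each network, there are $K,\varepsilon_0>0$ such that $s\le1$ and $\varepsilon\le\varepsilon_0$ imply*
$$e_q\le(s+K\sqrt\varepsilon)\,e_{q-1},\qquad q\ge2.$$
*Moreover, $e_1\le M\|(\Delta x^0,\Delta\lambda^0)\|_{L_\infty}$ for some $M=M(T,\theta)$.*

*Proof.* See Appendix A. ∎

### 3.2 Admissible horizon lengths

**Theorem 1.** *Under Assumption 1, each network admits a constant $c>0$ such that, as $\theta\to\infty$,*
$$T_{\max}(\theta)\ge\begin{cases}(1-o(1))\Big(\dfrac{12}{\gamma^2b^2\theta}\Big)^{1/3}&\text{in class I},\\[2mm]c\,\theta^{-1/2}&\text{in class II},\\c\,\theta^{-1}&\text{in class III}.\end{cases}$$

*Proof.* By Lemma 2, the estimate (4) holds whenever $\varepsilon\le\varepsilon_0$ and $s+K\sqrt\varepsilon<1$. In class I, fix $s_0<1$. The horizons with $s\le s_0$ tend to zero uniformly as $\theta\to\infty$, so both conditions eventually hold for all of them. Letting $s_0\to1$ gives the first bound. In classes II and III, $\varepsilon\le1$ implies $s\le K\varepsilon$. It therefore suffices that $\varepsilon$ lies below a constant. ∎

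The improvement over the Lipschitz estimate in [2] comes from the monotonicity of $\nabla V$ and $\Pi_{\mathbb U}$. For constant $B$, the strong feedback that an agent applies to its own terminal state has a favorable sign. The result includes saturated inputs and does not require an initialization near the solution.

## 4 Limits of the distributed solution

### 4.1 Sharpness of the horizon bounds

The first example is a ring of $N\ge3$ agents, indexed modulo $N$:
$$\begin{aligned}\dot v_i&=-2v_i+u_{i,1},&\dot y_i&=-2y_i+z_i+\tfrac12(v_{i-1}+v_{i+1}),\\\dot w_i&=-2w_i+u_{i,2},&\dot z_i&=-2z_i+w_i .\end{aligned}\tag{6}$$
Let $\mathbb U_i=[-1,1]^2$ and $L=V=\frac12\|x\|^2$, so that $\gamma=b=m=1$. The input $u=0$ gives $\dot V\le-\|x\|^2$, so $V$ is a separable CLF as required in [2].

Each agent is controllable on its own. The value $\theta=\infty$ can therefore be admitted. It stands for the constraints $x_i(T)=0$ in the central and local OCPs, with $\lambda(T)$ as the multiplier. Define
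$$\rho(s)=\frac{s}{1+\sqrt{1+s^2}} .$$

**Lemma 3.** *Consider (6) without input constraints, for sufficiently small $T$ and $T^{-2}\le\theta\le\infty$. There is a number $\sigma>0$, independent of $N$, with*
$$\sigma^2=(1+o(1))\,\frac{T^3}{12/\theta+T^5/60}\qquad(T\to0,\text{ uniformly in }\theta)\tag{7}$$
*and the following properties.*

*(i) The error iteration of (3) has spectral radius $\sigma$ and the eigenvalues $\pm\mathrm i\sigma$.*

*(ii) If the $y$-component of agent $0$ is the only nonzero entry of $x_0$, then every integer $r\ge0$ satisfies*
$$\liminf_{N\to\infty}\frac{\sum_{\operatorname{dist}(i,0)>r}\|u_i^*\|_{L_2}^2}{\|u^*\|_{L_2}^2}>\frac19\,\rho(\sigma)^{2r+4}.$$

*Proof.* See Appendix B. ∎

The second example consists of an agent with state $(v,w)$ and an unactuated agent with state $y$:
$$\dot v=-v+u,\qquad\dot w=-2w-\chi vu,\qquad\dot y=-y+\tfrac18v^2,\qquad u\in[-1,1].\tag{8}$$
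It belongs to class II for $\chi=0$ and to class III for $\chi=1$. Again let $L=V=\frac12\|x\|^2$. The CLF inequality $\dot V+L\le0$ holds with $u=0$ on the ball $\mathbb X_0$ of radius 4.

**Lemma 4.** *Consider (8) with $x_0=(0,2,2)$ and sufficiently large $\theta$. There is a horizon at which the central and local OCPs are strictly convex in $u$, but the derivative of the iteration at the solution has spectral radius greater than one. This horizon can be taken as $T=5\theta^{-1/2}$ for $\chi=0$ and as some $T<2/\theta$ for $\chi=1$.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *All three bounds of Theorem 1 are attained. As $\theta\to\infty$, the ring (6) satisfies $T_{\max}(\theta)=(1+o(1))(12/\theta)^{1/3}$ for each $N\ge3$. The network (8) satisfies $T_{\max}(\theta)=\Theta(\theta^{-1/2})$ for $\chi=0$ and $T_{\max}(\theta)=\Theta(\theta^{-1})$ for $\chi=1$.*

*Proof.* Suppose that the iteration is differentiable at the solution. Then (4) bounds the $q$-th power of its derivative by $Mp^q$, so the spectral radius is less than one.

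For (6), take $x_0=0$, where the constraints are inactive near the solution. Let $T=(1+\delta)(12/\theta)^{1/3}$ with any $\delta>0$. By (7), $\sigma\to(1+\delta)^{3/2}>1$, so $(T,\theta)$ is not convergent for large $\theta$. For (8), Lemma 4 provides the nonconvergent horizons. The reverse inequalities are those of Theorem 1. ∎

### 4.2 Communication bounds for arbitrary algorithms

An *$r$-round algorithm* is any rule by which agent $i$ selects an input trajectory $\hat u_i$ from the initial states of the agents within distance $r$. Every agent may know the entire model. Neither message size nor computation is restricted.

**Theorem 3.**

*(i) Let $T$, $\theta$ and $\sigma$ be as in Lemma 3. For every $r$ and all sufficiently large $N$, every $r$-round algorithm on the ring (6) has arbitrarily small initial states with*
$$\|\hat u-u^*\|_{L_2}\ge\tfrac13\,\rho(\sigma)^{r+2}\,\|u^*\|_{L_2}>0 .$$
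*Guaranteeing a relative error $\delta<1/3$ for all $N$ therefore requires*
$$r\ge\sigma\ln\frac1{3\delta}-2 .\tag{9}$$

*(ii) Consider any network of class I under Assumption 1. Fix $\delta>0$ and put $\bar s=(1+\delta)s+\delta$. There are $K,T_0>0$ such that, for all $T\le T_0$, $1\le\theta<\infty$ and $r$, some $r$-round algorithm achieves*
$$\|\hat u_i-u_i^*\|_{L_2}^2\le K\theta\sum_{\operatorname{dist}(i,j)>r}\rho(\bar s)^{2\operatorname{dist}(i,j)}\|x_{j,0}\|^2$$
*for all agents $i$ and all $x_0\in\mathbb X_0$.*

The second part rests on the following decay estimate.

**Lemma 5.** *In the setting of Theorem 3(ii), all $x_0,x_0'\in\mathbb X_0$ satisfy*
$$\|u_i^*(\cdot\,;x_0)-u_i^*(\cdot\,;x_0')\|_{L_2}^2\le K\theta\sum_j\rho(\bar s)^{2\operatorname{dist}(i,j)}\|x_{j,0}-x_{j,0}'\|^2 .$$
*For quadratic costs, $K$ and $T_0$ depend only on $\delta$, $m$ and the norms of the system and cost matrices.*

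*Proof.* See Appendix D. ∎

*Proof of Theorem 3.* Choose $x_0$ as in Lemma 3(ii), so small that the unconstrained optimum is admissible. Agents at distance greater than $r$ from agent $0$ return the same $\hat u_i$ for $x_0$ and $-x_0$, whereas their optimal inputs change sign. Since
$$\|\hat u_i-u_i^*\|_{L_2}^2+\|\hat u_i+u_i^*\|_{L_2}^2\ge2\|u_i^*\|_{L_2}^2,$$
the squared error for one of the two signs is at least $\sum_{\operatorname{dist}(i,0)>r}\|u_i^*\|_{L_2}^2$. Lemma 3(ii) gives the first claim, and (9) follows from $\ln(1/\rho(\sigma))=\operatorname{arsinh}(1/\sigma)\le1/\sigma$.

For (ii), each agent replaces the initial states it does not know by zero and solves (1). Lemma 5 bounds the resulting error. ∎

As $T\to0$ with $s$ fixed, (7) gives $\sigma\to s$. The factors per round in (i) and (ii) then agree up to the arbitrary $\delta$. The two normalizations do not affect this comparison, since Appendix B also bounds the error from below by a multiple of $\rho(\sigma)^r\|x_0\|$.

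For $\theta=\infty$, the coefficient in (9) is $\sigma=(1+o(1))\sqrt{60}/T$. With a terminal constraint, the communication needed by every algorithm thus grows without bound as the horizon is shortened. Warm starts do not avoid this: a network that rests at the origin before being displaced to $\pm x_0$ has the same warm start in both cases.

**Remark 1.** Damping with a factor $\kappa\in[0,1)$, as suggested in [2], moves the eigenvalues $\pm\mathrm i\sigma$ to $\kappa\pm\mathrm i(1-\kappa)\sigma$. Their modulus is at least $\sigma/\sqrt{1+\sigma^2}$. Reducing this error mode by the factor $\mathrm e$ takes at least $2\sigma^2$ damped iterations, whereas Theorem 3 scales linearly in $\sigma$.

### 4.3 Terminal equality constraints

The divergence of the iteration on the ring for $\theta=\infty$ has a structural cause. Consider any linear network $\dot x=(A+C)x+Bu$ of dimension $n$, where $A$ and $B$ are block diagonal and $C$ is the coupling. Let $L=\frac12x^{\mathrm T}Qx$ with block diagonal $Q\succeq0$, and omit the input constraints. With $A_z=A+zC$, define
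$$R_k(z)=\operatorname{rank}\,[B,\ A_zB,\ \dots,\ A_z^{k-1}B],\qquad\begin{bmatrix}X(z,T)\\Y(z,T)\end{bmatrix}=\exp\Big(T\begin{bmatrix}A_z&-BB^{\mathrm T}\\-Q&-A_z^{\mathrm T}\end{bmatrix}\Big)\begin{bmatrix}0\\I\end{bmatrix}.$$

**Lemma 6.** *Let $z$ be real and $(A_z,B)$ controllable. Then $\det X(z,T)\ne0$ for all $T>0$, and this determinant vanishes at $T=0$ to the exact order $\nu(z)=n+2\sum_{k\ge1}(n-R_k(z))$.*

*Proof.* See Appendix E. ∎

**Theorem 4.** *In this linear-quadratic setting, let $(A,B)$ be controllable and let $\mu(T)$ be the spectral radius of the error iteration for $\theta=\infty$. Then $\mu(T)\to\infty$ as $T\to0$ if and only if*
$$R_k(z)>R_k(0)\quad\text{for some }k\text{ and some real }z.\tag{10}$$
*Otherwise, $\mu(T)$ tends to the finite limit $\max\{1/|z|:P(z)=0\}$, read as zero if $P$ is constant. Here, the polynomial $P$ is the first nonzero Taylor coefficient of $\det X(z,T)$ in $T$.*

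*Proof.* The error iteration maps $(\hat x,\hat\lambda)$ to the solution of
$$\dot x=Ax-BB^{\mathrm T}\lambda+C\hat x,\qquad-\dot\lambda=Qx+A^{\mathrm T}\lambda+C^{\mathrm T}\hat\lambda,\qquad x(0)=x(T)=0.$$
It is well defined by Lemma 6, and it is compact because it maps continuous functions boundedly into $C^1$. Setting $(\hat x,\hat\lambda)=z(x,\lambda)$ shows that $1/z$ is an eigenvalue exactly if $\det X(z,T)=0$. Hence, $1/\mu(T)$ is the smallest modulus of a complex zero of $\det X(\cdot,T)$.

The determinant is entire in $(z,T)$, and its Taylor coefficients in $T$ are polynomials in $z$. Thus, $T^{-\nu}\det X(\cdot,T)\to P$ locally uniformly for some $\nu$. By Hurwitz's theorem, $1/\mu(T)$ tends to the smallest modulus of a zero of $P$, or to infinity if there is none.

For all but finitely many real $z$, all ranks $R_k(z)$ are maximal and $P(z)\ne0$. Lemma 6 identifies $\nu$ with $\nu(z)$ for these $z$. Consequently, $P(0)=0$ is equivalent to $\nu(0)>\nu$, which in turn is equivalent to (10). ∎

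Condition (10) states that generic multiples of the coupling change the controllability indices. In (6), for example, a neighbor's input reaches $y_i$ through two integrations, while the agent's own input needs three.

## 5 Conclusion

The admissible horizon of the sensitivity-based algorithm scales in the worst case as $\theta^{-1/3}$, $\theta^{-1/2}$ or $\theta^{-1}$, depending on where nonlinearities enter the dynamics. For linear networks and short horizons, the number $s$ determines both the convergence threshold of this algorithm and the best worst-case factor per round of any other. With terminal equality constraints, a short horizon no longer guarantees convergence and can itself cause an arbitrarily large communication demand.

The lower bounds concern the approximation of the central solution. They do not exclude stabilization with less communication, and the examples are in fact open-loop stable. The smallest stabilizing iteration number of the sensitivity-based scheme, as a function of $s$, remains open.

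## Appendix A: Proof of Lemma 2

Take $\varepsilon_0\le1$, so that $T\le\varepsilon$. The right-hand side of the state equation is bounded on $\mathbb X\times\mathbb X\times\mathbb U$. For small $\varepsilon_0$, the trajectory $x^*$ and, by induction, all $x^q$ therefore stay in $\mathbb X$. The central adjoint equation gives $\|\lambda^*\|_{L_\infty}\le K\theta$.

Subtracting the central conditions from (3) and using the firm nonexpansiveness of $\Pi_{\mathbb U}$ yields
$$\begin{aligned}\Delta\dot x^q&=A_q\Delta x^q+C_q\Delta x^{q-1}+B(x^q)\Delta u^q+E_x,\\-\Delta\dot\lambda^q&=A_q^{\mathrm T}\Delta\lambda^q+C_q^{\mathrm T}\Delta\lambda^{q-1}+E_\lambda,\\(\Delta\lambda^q)^{\mathrm T}B(x^q)\Delta u^q&\le-\|\Delta u^q\|^2+E_u .\end{aligned}\tag{A1}$$
The term $E_\lambda$ consists of the differences of the cost gradients and of $(A_q-A_*+C_q-C_*)^{\mathrm T}\lambda^*$, where $A_*$ and $C_*$ are evaluated at the central solution. Furthermore, $E_u=\|(B(x^q)-B(x^*))^{\mathrm T}\lambda^*\|\,\|\Delta u^q\|$. With $\zeta=\|\Delta x^q\|+\|\Delta x^{q-1}\|$, the remainders have the following pointwise bounds.

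| Class | $\lVert E_x\rVert$ | $\lVert E_\lambda\rVert$ | $E_u$ |
|---|---|---|---|
| I | $0$ | $K\zeta$ | $0$ |
| II | $K\zeta$ | $K\theta\zeta$ | $0$ |
| III | $K\zeta$ | $K\theta(\zeta+\lVert\Delta u^q\rVert)$ | $K\theta\zeta\lVert\Delta u^q\rVert$ |

Define
$$\tilde e_q^2=\|\Delta u^q\|_{L_2}^2+\|\Delta\lambda^q(T)\|^2/\theta,\qquad S=\tilde e_q+e_q+e_{q-1}.$$
For $q\ge2$, both state errors start at zero. Hence, $\|\zeta\|_{L_2}\le KTS$ and $\|\zeta\|_{L_1}\le KT^{3/2}S$. Both adjoint errors are bounded by $\sqrt\theta S$, and $\|\Delta u^q\|_{L_1}\le\sqrt TS$. Taking norms in the first two lines of (A1) gives, in each class,
$$e_q\le\tilde e_q+K\varepsilon S.\tag{A2}$$

For $j\ge1$, the terminal condition reads $\Delta\lambda^j(T)=\theta\bar V_j\Delta x^j(T)$ with an averaged Hessian $mI\preceq\bar V_j\preceq I$. Therefore,
$$\Delta\lambda^j(T)^{\mathrm T}\Delta x^j(T)\ge\frac{\|\Delta\lambda^j(T)\|^2}{\theta},\qquad\|\Delta x^j(T)\|\le\frac{h_j}{m\sqrt\theta}.\tag{A3}$$
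Now integrate the derivative of $(\Delta\lambda^q)^{\mathrm T}\Delta x^q$. The terms with $A_q$ cancel, and the remainders in the table contribute at most $K\varepsilon S^2$. This leaves
$$\tilde e_q^2\le\int_0^T(\Delta\lambda^q)^{\mathrm T}C_q\Delta x^{q-1}-(\Delta\lambda^{q-1})^{\mathrm T}C_q\Delta x^q\,\mathrm d\tau+K\varepsilon S^2 .$$
In classes II and III, the integral is at most $K\sqrt{\theta T^3}S^2\le K\varepsilon S^2$. In class I, the matrix $C_q$ is constant. Lemma 1 and (A3) then bound the integral by $s(h_qd_{q-1}+h_{q-1}d_q)+KTS^2$. In every class, it follows that
$$\tilde e_q^2\le s\,e_qe_{q-1}+K\varepsilon S^2.\tag{A4}$$

For $s\le1$ and small $\varepsilon$, (A4) implies $S\le3(e_q+e_{q-1})$. Squaring (A2) and inserting (A4) gives
$$e_q^2\le s\,e_qe_{q-1}+K\varepsilon(e_q^2+e_{q-1}^2).$$
Solving this quadratic inequality proves the contraction.

For $q=1$, bound all errors with index zero by $\delta_0=\|(\Delta x^0,\Delta\lambda^0)\|_{L_\infty}$ and put $S_1=\tilde e_1+e_1$. The same steps give $e_1\le\tilde e_1+K\varepsilon S_1+M\delta_0$ and $\tilde e_1^2\le K\varepsilon S_1^2+M\delta_0S_1$. For small $\varepsilon$, these bound $S_1$ by a multiple of $\delta_0$. ∎

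## Appendix B: Proof of Lemma 3

An orthogonal change of the agent coordinates decouples both (1) and (3) into modes. In each mode, $\frac12(v_{i-1}+v_{i+1})$ is replaced by $\alpha v$ with $\alpha=\cos(2\pi l/N)$.

Let $(\mathcal Ju)(\tau)=\int_0^\tau\mathrm e^{-2(\tau-t)}u(t)\,\mathrm dt$, which has norm at most $T$ on $L_2$. Define the quadratic forms
$$H_k(u)=\sum_{j=0}^{k-1}\|\mathcal J^ju\|_{L_2}^2+\theta\sum_{j=1}^{k-1}(\mathcal J^ju)(T)^2,$$
$$\Phi(\varphi)=\min_{u_2}\ H_3(u_2)+\|\varphi+\mathcal J^3u_2\|_{L_2}^2+\theta\,(\varphi+\mathcal J^3u_2)(T)^2 .$$
For $\theta=\infty$, the terms weighted by $\theta$ become constraints. The associated bilinear forms are written with two arguments.

Suppose that only $y(0)=\bar y$ is nonzero. After minimizing over $u_2$, twice the cost of a mode equals
$$H_2(u_1)+\Phi(\bar y\varphi_0+\alpha\mathcal J^2u_1),\qquad\varphi_0(\tau)=\mathrm e^{-2\tau}.\tag{B1}$$
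On the Hilbert space with inner product $H_2$, the identity $H_2(\mathcal Ku,\tilde u)=\Phi(\mathcal J^2u,\mathcal J^2\tilde u)$ defines a compact, positive semidefinite operator $\mathcal K$. Let $\sigma^2$ be its largest eigenvalue and $\psi$ an eigenvector with $H_2(\psi)=1$.

*Statement (i).* The adjoint of $y$ is the gradient of the optimal cost of the $(y,z,w)$-subsystem with respect to its forcing $\alpha v^{q-1}$. In the next iteration, the $v$-subsystem uses this adjoint as its sensitivity. Its optimality condition gives
$$\Delta u_1^{q+1}=-\alpha^2\mathcal K\,\Delta u_1^{q-1},\qquad q\ge2.$$
All other errors are bounded linear functions of these input errors. Since $|\alpha|\le1$ and $\alpha=1$ occurs, (i) follows.

*Asymptotics of $\sigma$.* Let $\beta_k=\sup_u(\mathcal J^ku)(T)^2/H_k(u)$ and $p_j(t)=t^{j-1}/(j-1)!$. The substitution $\tilde u(t)=\sqrt T\mathrm e^{-2Tt}u(T-Tt)$ gives $(\mathcal J^ju)(T)=T^{j-1/2}\int_0^1p_j\tilde u\,\mathrm dt$. By least-squares duality,
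$$\beta_k=(1+O(T))\,T^{2k-1}\min_{a}\Big(\Big\|p_k-\sum_{j<k}a_jp_j\Big\|_{L_2(0,1)}^2+\sum_{j<k}\frac{a_j^2}{\theta T^{2j-1}}\Big).$$
The minimum is at most one. As $\theta T^{2k-3}\to\infty$, it tends to the squared distance of $p_k$ from the polynomials of lower degree. This is $1/12$ for $k=2$ and $1/720$ for $k=3$.

Since $\theta\ge T^{-2}$, it follows that $\beta_2=(1+o(1))T^3/12$. Treating $\theta\ge T^{-4}$ and $\theta<T^{-4}$ separately also gives
$$\omega:=1/\theta+\beta_3=(1+o(1))(1/\theta+T^5/720).$$
Without its middle term, the minimum defining $\Phi$ equals $\varphi(T)^2/\omega$. Inserting the corresponding minimizer into the full expression shows
$$\frac{\varphi(T)^2}{\omega}\le\Phi(\varphi)\le(1+2T^6)\frac{\varphi(T)^2}{\omega}+2\|\varphi\|_{L_2}^2.\tag{B2}$$
Hence, $\beta_2/\omega\le\sigma^2\le(1+2T^6)\beta_2/\omega+2T^4$. This proves (7), because $\omega\to0$.

*Statement (ii).* Since $(\mathcal J^2u)(T)^2\le\frac{T^3}3\|u\|_{L_2}^2$, the bound (B2) gives $\Phi(\mathcal J^2u)\le(4+o(1))\sigma^2\|u\|_{L_2}^2$. Together with $\sigma^2H_2(u,\psi)^2\le H_2(\mathcal Ku,u)$, this yields
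$$H_2(u,\psi)^2\le(4+o(1))\|u\|_{L_2}^2.\tag{B3}$$
Put
$$c_1=\Phi(\varphi_0,\mathcal J^2\psi)^2/\sigma^2,\qquad c_0=\Phi(\varphi_0)-c_1=\min_t\Phi(\varphi_0-t\mathcal J^2\psi).$$
By (B2), $(\mathcal J^2\psi)(T)^2\ge(1-o(1))T^3/12$. Some $t=O(T^{-3/2})$ therefore makes $\varphi_0-t\mathcal J^2\psi$ vanish at $T$, and (B2) gives $c_0=O(T)$. Moreover, $c_1\ge(1-o(1))/\omega$ and $\sigma=O(1/T)$. Thus, $c_0=o(c_1/\sqrt{1+\sigma^2})$.

Normalize $\|x_0\|=1$. Restricting (B1) to multiples of $\psi$ bounds its minimum by $\bar y^2\big(c_0+c_1/(1+\alpha^2\sigma^2)\big)$. Averaging over the modes gives
$$\limsup_{N\to\infty}\|u^*\|_{L_2}^2\le c_0+\frac{c_1}{\sqrt{1+\sigma^2}}=(1+o(1))\frac{c_1}{\sqrt{1+\sigma^2}}.\tag{B4}$$

For a suitable sign of $\psi$, the optimality condition of (B1) in the direction $\psi$ reads
$$H_2(u_1^*,\psi)=\bar y\sqrt{c_1}\,\frac{\sigma\alpha}{1+\sigma^2\alpha^2}.$$
With $\rho=\rho(\sigma)$, one has $\sqrt{1+\sigma^2}=(1+\rho^2)/(1-\rho^2)$. Summing a geometric series shows
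$$\frac{\sigma\cos\phi}{1+\sigma^2\cos^2\phi}=\frac1{\sqrt{1+\sigma^2}}\sum_{j\text{ odd}}(-1)^{(|j|-1)/2}\rho^{|j|}\mathrm e^{\mathrm ij\phi}.$$
For each odd $j$, it follows that $H_2(u_{j,1}^*,\psi)^2\to c_1\rho^{2|j|}/(1+\sigma^2)$ as $N\to\infty$. By (B3) and Fatou's lemma,
$$\liminf_{N\to\infty}\sum_{\operatorname{dist}(i,0)>r}\|u_i^*\|_{L_2}^2\ge\big(\tfrac14-o(1)\big)\frac{c_1}{1+\sigma^2}\,\frac{2\rho^{2r+4}}{1-\rho^4}.$$
Dividing by (B4) leaves $(\frac12-o(1))\rho^{2r+4}/(1+\rho^2)^2\ge(\frac18-o(1))\rho^{2r+4}$. The $o(1)$ terms do not depend on $r$, which proves (ii). ∎

## Appendix C: Proof of Lemma 4

The quantity $w+\chi v^2/2$ decays at rate 2 for every input, so $w=2\mathrm e^{-2\tau}-\chi v^2/2$. Up to a constant, the cost of the first agent is
$$\tfrac12H_T(u)+\tfrac\chi8\Big(\theta v(T)^4+\int_0^Tv^4\,\mathrm d\tau\Big),$$
where $v$ is linear in $u$ and
$$H_T(u)=\|u\|_{L_2}^2+\int_0^T(1-2\chi\mathrm e^{-2\tau})v^2\,\mathrm d\tau+\theta(1-2\chi\mathrm e^{-2T})v(T)^2.$$
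The state $y$ is positive, convex in $u$ and pointwise minimal at $u=0$. Whenever $H_T$ is coercive, the central and local OCPs are therefore strictly convex, and $u^*=0$. The corresponding adjoint satisfies $\lambda_y^*\ge2\theta\mathrm e^{-2T}$.

The sensitivity added to the first agent's cost is $\frac14\int_0^T\lambda_y^{q-1}v^{q-1}v\,\mathrm d\tau$, up to a constant. Near the solution, the input constraint is inactive and the iteration is smooth by the implicit function theorem. Since $v^*=0$, its linearization satisfies
$$H_T(u^q,u)=-\tfrac14\int_0^T\lambda_y^*v^{q-1}v\,\mathrm d\tau\qquad\text{for all }u.$$
The map $u^{q-1}\mapsto u^q$ is self-adjoint with respect to $H_T$. For every $u\ne0$, its spectral radius is thus at least
$$\frac{\theta\mathrm e^{-2T}\|v\|_{L_2}^2}{2H_T(u)}.\tag{C1}$$

For $\chi=0$, the form $H_T$ is always coercive. The choice $v=\sin(\pi\tau/T)$ gives $H_T(u)=(\pi^2/T^2+2)\|v\|_{L_2}^2$. At $T=5\theta^{-1/2}$, the quotient (C1) tends to $25/(2\pi^2)>1$.

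For $\chi=1$, the bound $H_T(u)\ge(1-T^2-\theta T)\|u\|_{L_2}^2$ shows coercivity for small $T$. At $T=2/\theta$, however, the input $u\equiv1$ gives $H_T(u)=-T+o(T)<0$. After rescaling time to $[0,1]$, the form $H_T$ is represented by the identity plus a compact operator that depends continuously on $T$. There is hence a first $T_c<2/\theta$ at which coercivity is lost, and $H_{T_c}$ has a nonzero null vector. Evaluated at this rescaled vector, (C1) tends to infinity as $T\uparrow T_c$. ∎

## Appendix D: Proof of Lemma 5

Write $F(x,\hat x)=Ax+C\hat x$ and $\rho=\rho(\bar s)$. Let $D$ multiply the variables of agent $j$ by $\rho^{\operatorname{dist}(i,j)}$. The constants $K$ may depend on $\delta$.

Split $C=C_{-1}+C_0+C_1$, where $C_k$ contains the blocks $(j,l)$ with $\operatorname{dist}(i,j)-\operatorname{dist}(i,l)=k$. The matrices $\sum_k\mathrm e^{\mathrm ik\phi}C_k$ are unitarily similar to $C$. Fourier inversion gives $\|C_k\|\le\gamma$, and subtracting the values at $\phi=\pm\pi/2$ gives $\|C_1-C_{-1}\|\le\gamma$. Since $\rho^{-1}-\rho=2/\bar s$,
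$$\hat C:=DCD^{-1}-D^{-1}CD=(\rho^{-1}-\rho)(C_{-1}-C_1),\qquad\|\hat C\|\le2\gamma/\bar s.$$
The same splitting and $\rho\ge\rho(\delta)$ bound $DCD^{-1}$, $DC^{\mathrm T}D^{-1}$ and $D\bar QD^{-1}$ by $K$. Here, $\bar Q(\tau)$ is the Hessian of $L(x,x)$ averaged between the two optimal trajectories.

Let $\xi$, $\eta$ and $\upsilon$ be the differences of the optimal states, adjoints and inputs, multiplied by $D$. They satisfy
$$\dot\xi=(A+DCD^{-1})\xi+B\upsilon,\qquad-\dot\eta=(A^{\mathrm T}+DC^{\mathrm T}D^{-1})\eta+D\bar QD^{-1}\xi .$$
Define $d,h,e,\tilde e$ for these functions as in (5) and Appendix A, and let $\iota=\sqrt\theta\|\xi(0)\|$. Taking norms gives
$$e\le\tilde e+KTe+K\iota.$$

The projection inequality and (A3) hold agent by agent and are therefore preserved by $D$. Integrating the derivative of $\eta^{\mathrm T}\xi$ and applying Lemma 1 gives
$$\tilde e^2\le\eta(0)^{\mathrm T}\xi(0)+\int_0^T\eta^{\mathrm T}\hat C\xi\,\mathrm d\tau+K\|\xi\|_{L_2}^2\le e\iota+\frac{2s}{\bar s}\,hd+KT(e+\iota)^2 .$$
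Because $2hd\le e^2$ and $s/\bar s\le1/(1+\delta)$, the two inequalities imply $e\le K\iota$ and $\tilde e\le K\iota$ for all $T\le T_0$. Finally, $\|\upsilon\|_{L_2}\le\tilde e$, and $D$ is the identity at agent $i$. This proves the estimate. For quadratic costs, the Hessian bounds are global, so no confinement to $\mathbb X$ is needed and only the stated quantities enter. ∎

## Appendix E: Proof of Lemma 6

The Hamiltonian trajectory with $x(0)=0$ and $\lambda(0)=\lambda_0$ ends at $(X\lambda_0,Y\lambda_0)$. With $u=-B^{\mathrm T}\lambda$, it satisfies
$$-\lambda_0^{\mathrm T}Y^{\mathrm T}X\lambda_0=\int_0^Tx^{\mathrm T}Qx+\|u\|^2\,\mathrm d\tau .$$
If $X\lambda_0=0$, then $u=0$ and $x=0$, and controllability gives $\lambda_0=0$. Thus, $X$ is invertible, and the symmetric matrix $-YX^{-1}$ represents the minimal value of this integral for a prescribed endpoint.

Let $G$ be the controllability Gramian of $(A_z,B)$ on $[0,T]$. Trajectories starting at zero satisfy $\|x\|_{L_2}\le KT\|u\|_{L_2}$ for $T\le1$. Therefore,
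$$G^{-1}\preceq-YX^{-1}\preceq(1+KT^2)G^{-1}.$$
Since $Y\to I$, it follows that $|\det X|/\det G\to1$ as $T\to0$.

Choose an orthonormal basis adapted to the increasing ranges of $[B,\dots,A_z^{k-1}B]$. Let $\Pi_k$ select the $R_k-R_{k-1}$ coordinates added at step $k$, with $R_0=0$. Then $\Pi_kA_z^jB=0$ for $j<k-1$, and $\Pi_kA_z^{k-1}B$ has full row rank. Uniformly for $t\in[0,1]$,
$$T^{1-k}\,\Pi_k\mathrm e^{A_zTt}B\to\frac{t^{k-1}}{(k-1)!}\,\Pi_kA_z^{k-1}B .$$
The limiting rows are linearly independent functions of $t$. After scaling block row and block column $k$ by $T^{1/2-k}$, the Gramian therefore has a positive definite limit. Its determinant vanishes to the order
$$\sum_k(2k-1)(R_k-R_{k-1})=n+2\sum_{k\ge1}(n-R_k).\qquad∎$$
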